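\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{url}

\allowdisplaybreaks

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\E}{\mathbf{E}}
\newcommand{\com}{\mathbf{c}}
\newcommand{\hook}{\mathbf{h}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment*{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}
\newenvironment*{proof*}[1]{\begin{trivlist}\item[]
\noindent\textbf{Proof of #1:}}{$\Box$\par\end{trivlist}}

\title{Translating between Markov Sources:\\
  Invertible Variable-Length Codes\\ with All Coding Moments below One}
\author{Claude}
\date{Autonomous unpublished manuscript}

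\begin{document}

\begin{titlepage}
\maketitle

\begin{abstract}
  We ask how much context is needed to rewrite one stationary source
  as another, invertibly and with exactly the prescribed output
  distribution, when the length of the text may change. For any two
  finite irreducible Markov chains of positive entropy, we construct
  a~shift-invariant variable-length code of this kind whose coding
  radius $R$ satisfies $P(R>n)\le n^{-1+o(1)}$, both for the encoder
  and for the decoder. One of the two chains may be replaced with
  a~memoryless source over a~countable vocabulary with a~power-law
  tail. The exponent cannot be improved in general: a~finite mean
  radius in both directions forces the probabilities of cycles in the
  two chains to generate the same group. By contrast, a~theorem of
  Harvey and Peres says that for symbol-by-symbol isomorphisms of
  finite memoryless sources with different variances of information,
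  already the moment of order $1/2$ is infinite.
\end{abstract}

\end{titlepage}

\section{Introduction}
\label{secIntroduction}

Imagine an endless text typed by rolling a~fair three-sided die. We
would like to rewrite it with two letters so that nothing is lost and
the result is distributed exactly like coin tossing. If the text has
a~beginning, arithmetic coding does the job, but the reader must then
start from that beginning. Suppose instead that the text is two-sided
and that the same rule is to be applied everywhere. How far must the
writer and the reader look to the left and to the right? What if the
two texts are Markov chains, or if one of them is a~stream of words
that obey Zipf's law?

A~framework for such questions was proposed by D\k{e}bowski
\cite{Debowski24}. He introduced self-avoiding codes and showed that
each of them induces a~bijection between suitable stationary measures,
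called the normalized transport. He ended by asking what synchronizing
signals such codes must contain and by suggesting the study of one
self-avoiding code composed with the inverse of another. In that work
the code is given and the measure is computed. Here both measures are
given, and we seek a~composition of this kind which links them and is
as local as possible. We call it a~translation.

In ergodic theory, translations are known as Kakutani equivalences
\cite{Kakutani43}, and their existence for Markov chains is classical
\cite{ORW82}. Locality has been studied mostly for codes that write one
symbol per symbol. Keane and Smorodinsky \cite{KS79a,KS79b} showed that
finite mixing Markov chains of equal entropy are finitarily isomorphic,
that is, isomorphic with almost surely finite coding radii; see also
\cite{AngelSpinka21,Spinka25}. Parry \cite{Parry79}, Krieger
\cite{Krieger83}, and Schmidt \cite{Schmidt84} found obstructions to
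a~finite mean radius. Harvey and Peres \cite{HarveyPeres11} proved that
for memoryless sources with different variances of information even
the moment of order $1/2$ is infinite. As we recall, a~recent preprint
of Gabor attains all moments below $1/2$; we do not use it. Exponential
tails are possible if entropy may be lost \cite{HHPR07}, but then the
code is not invertible.

The barrier at $1/2$ comes from the central limit theorem. Two
corresponding stretches of $n$ symbols carry amounts of information
that differ by about $\sqrt n$, and the surplus must be stored
elsewhere. A~variable-length code might avoid this by making the
stretches unequal. But then the lengths have to be adjusted on all
scales, each adjustment hides the boundaries between codewords, and
there is no redundancy left for marking these boundaries.

We show that the barrier can be removed nevertheless. Any two finite
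irreducible Markov chains of positive entropy admit a~single
translation whose radii in both directions have finite moments of all
orders below one (Theorem \ref{theoUpper}). No relation between the
entropies, the variances, or the periods is needed, and one of the
alphabets may be countable under an exponential moment condition. On
the other hand, the two means cannot both be finite unless the chains
satisfy an arithmetic coincidence (Theorem \ref{theoLower}). Barring
that coincidence, the critical moment is exactly one.

Theorem \ref{theoUpper} is the main contribution, while Theorem
\ref{theoLower} adapts Krieger's argument to variable lengths. Our
construction borrows markers of growing rank from \cite{KS79a}, exact
simulation of distributions from Knuth and Yao \cite{KnuthYao76} and Han
and Hoshi \cite{HanHoshi97}, and the use of other data for choosing
among equivalent codewords from bits-back coding
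\cite{FreyHinton97}. What we add is a~way of inserting
variable-length messages on all scales so that they are statistically
invisible and yet can be found with certainty from a~short context.

Section \ref{secPreliminaries} fixes the notation. Section
\ref{secTranslations} defines translations and states the
results. Section \ref{secWords} replaces the two chains with convenient
memoryless sources. Section \ref{secCode} constructs the code, and
Section \ref{secRadius} bounds its radius. Section \ref{secMean} proves
the lower bound. We close with open problems in Section
\ref{secProblems}.

\section{Preliminaries}
\label{secPreliminaries}

Two-sided sequences are written $x=\ldots x_{-1}x_0;x_1x_2\ldots$,
their blocks are $x_j^k$, and $T$ is the shift. Alphabets are countable
and logarithms are natural. Symbols $C$ and $c$ denote positive
constants that may change from line to line.

Following \cite{Debowski24}, a~measurable injection
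$g:\Omega_W\to\mathbb{X}^{\mathbb{Z}}$, defined on a~shift-invariant
set of sequences, is called a~self-avoiding code if there is a~function
$L_g\ge 1$ such that $g(Tw)=T^{L_g(w)}g(w)$ and
$T^jg(w)\notin g(\Omega_W)$ for $0<j<L_g(w)$. The string
$g(w)_1^{L_g(w)}$ is the first chunk of $g(w)$. For a~stationary
ergodic measure $P_W$ with $\int L_g\,dP_W<\infty$, the normalized
transport is the stationary ergodic measure
\begin{align}
  \label{Transport}
  P_X(A)=\frac{\int\sum_{j=0}^{L_g(w)-1}\mathbf{1}\{T^jg(w)\in A\}\,dP_W(w)}
  {\int L_g\,dP_W}.
\end{align}
By the ergodic theorem, this is almost surely the frequency of $A$
along $g(w)$. We also have
\begin{align}
  \label{Scaling}
  P_X(g(A))=\frac{P_W(A)}{\int L_g\,dP_W}.
\end{align}

A~random variable $\xi\ge 0$ has an exponential moment if
$\E e^{\delta\xi}<\infty$ for some $\delta>0$. The information of
a~discrete random variable is the minus logarithm of the probability of
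its value.
\begin{definition}[regular source]
  A~stationary irreducible Markov chain over a~countable alphabet is
  called a~regular source if it has positive entropy and, for some
  state, both the length and the information of an excursion from this
  state have exponential moments.
\end{definition}
\begin{example}
  Every finite irreducible Markov chain of positive entropy is
  regular. So is every non-constant memoryless source with
  $\sum_x p(x)^s<\infty$ for some $s<1$, by Proposition
  \ref{theoStopped} below. This covers Zipf's law $p(x)\propto x^{-a}$,
  where $x\in\mathbb{N}$ and $a>1$.
\end{example}

We write $\Psi(\xi):=\log\E e^{\xi}$. By the H\"older inequality,
\begin{align}
  \label{Holder}
  \Psi\Big(\sum_i w_i\xi_i\Big)\le\sum_i w_i\Psi(\xi_i)
  \quad\text{if } w_i\ge 0,\ \sum_i w_i\le 1.
\end{align}
\begin{proposition}
  \label{theoStopped}
  Consider independent identically distributed (IID) trials. Let
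  $\xi_i\ge 0$ be a~fixed function of the $i$-th trial, and let $N$ be
  the first trial that falls in a~given set of probability $\pi>0$. If
  $\Psi(\xi_1)\le\pi/2$ then
  $\E\exp(\frac12\sum_{i\le N}\xi_i)\le\sqrt2$.
\end{proposition}
\begin{proof}
  The process $M_n:=\exp(\sum_{i\le n}\xi_i-n\pi/2)$ is a~non-negative
  supermartingale, so $\E M_N\le 1$. Moreover,
  $\E e^{N\pi/2}=\pi/(e^{-\pi/2}-1+\pi)\le 2$. It remains to apply the
  Cauchy--Schwarz inequality.
\end{proof}

\section{Translations}
\label{secTranslations}

A~translation cuts two texts into chunks and pairs the chunks in their
natural order, so that each text determines the other.
\begin{definition}[translation]
  A~translation between stationary ergodic measures $P_X$ and $P_Y$
  consists of a~stationary ergodic measure $P_W$ on a~set $\Omega_W$
  and two self-avoiding codes $g_X$ and $g_Y$ on $\Omega_W$ for which
  the normalized transports of $P_W$ are $P_X$ and $P_Y$.
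\end{definition}
\begin{definition}[coding radius]
  Given a~translation, let $s_X(x)$ be the first chunk of $g_Y(w)$ if
  $x=g_X(w)$, and the empty string if $x\notin g_X(\Omega_W)$. The
  coding radius $R_X(x)$ is the least $n$ such that $s_X$ is
  $P_X$-almost surely constant on the cylinder of $x_{-n}^n$. We define
  $s_Y$ and $R_Y$ symmetrically.
\end{definition}
Thus the encoder moves along $x$ and writes $s_X(T^ix)$ at position
$i$, having looked $R_X(T^ix)$ symbols each way. Positions where it
writes a~non-empty string are called cuts. If all chunks have length
one, we obtain the usual notions of an isomorphism and of its coding
radius.

Here is our main result.
\begin{theorem}
  \label{theoUpper}
  Let $P_X$ be a~regular source and let $P_Y$ be a~stationary finite
  irreducible Markov chain of positive entropy. There is a~translation
  between them such that
  \begin{align}
    \label{Main}
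    P_X(R_X>n)+P_Y(R_Y>n)\le n^{-1+o(1)},\quad n\to\infty.
  \end{align}
  In particular, $\E R_X^\theta+\E R_Y^\theta<\infty$ for all
  $0<\theta<1$.
\end{theorem}
The proof occupies Sections \ref{secWords}--\ref{secRadius}. Summing
(\ref{Main}) shows that an excerpt of $n$ symbols of either text,
taken out of context, can be translated at all but $n^{o(1)}$ positions
on average.

For a~Markov chain $P$, let $\Gamma(P)$ be the multiplicative group
generated by the products of transition probabilities along its closed
walks. For a~memoryless source, it is generated by the probabilities of
symbols.
\begin{theorem}
  \label{theoLower}
  For any translation between stationary irreducible Markov chains,
  $\E R_X<\infty$ implies $\Gamma(P_X)\subset\Gamma(P_Y)$.
\end{theorem}
\begin{corollary}
  \label{theoCritical}
  Let $P_X$ and $P_Y$ be as in Theorem \ref{theoUpper} and let
  $\theta>0$.
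  \begin{enumerate}
  \item If $\Gamma(P_X)\neq\Gamma(P_Y)$ then a~translation with
    $\E R_X^\theta+\E R_Y^\theta<\infty$ exists if and only if
    $\theta<1$.
  \item If $\Gamma(P_X)=\Gamma(P_Y)$, where $P_X$ is a~finite
    memoryless source and $P_Y$ is fair coin tossing, then there is
    a~translation whose radii have exponential moments.
  \end{enumerate}
\end{corollary}
We prove Theorem \ref{theoLower} and Corollary \ref{theoCritical} in
Section \ref{secMean}. Case (i) is the typical one because the groups
are countable. It includes the die and the coin.

For comparison, we restate the closest earlier bound.
\begin{proposition}[\cite{HarveyPeres11}]
  Let $p$ and $q$ be finite probability vectors. If an isomorphism of
  the corresponding memoryless sources has $\E\sqrt{R_X}<\infty$ then
  $\sum_x p(x)\log^2p(x)=\sum_y q(y)\log^2q(y)$.
\end{proposition}
\begin{example}[Meshalkin's pair \cite{Meshalkin59}]
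  Let $p=(\frac14,\frac14,\frac14,\frac14)$ and
  $q=(\frac12,\frac18,\frac18,\frac18,\frac18)$. Meshalkin's
  isomorphism has all moments below $1/2$, and no isomorphism does
  better. The two groups are $4^{\mathbb{Z}}$ and $2^{\mathbb{Z}}$, so
  the critical moment for translations is exactly one.
\end{example}

\section{Words and syllables}
\label{secWords}

We first parse each chain into independent pieces. Fix a~state as in
the definition of a~regular source. Since the entropy is positive,
there are at least two different excursions from this state. Fix one of
them, $e$. We cut the text after every excursion other than $e$ and
call the pieces \emph{syllables}. They have the form $e^re'$, where
$r\ge 0$ and $e'\neq e$. Syllables are IID and, by Proposition
\ref{theoStopped}, their length and information have exponential
moments. Their probabilities include an infinite geometric progression.

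Let $\mathbb{S}$ be the set of syllables of the target chain $P_Y$ and
let $q$ be their distribution, extended to strings by
multiplication. The first proposition lets target text represent any
random variable, using little additional randomness.
\begin{proposition}
  \label{theoInterval}
  There are $0<s<1$ and $K<\infty$ such that
  $\sum_{v\in\mathbb{S}}q(v)^s\le K$ and the following holds. For every
  distribution $\alpha$ with a~countable support, there is
  a~prefix-free set $\mathcal{C}_\alpha\subset\mathbb{S}^*$, partitioned
  into sets $\mathcal{C}_\alpha(a)$ indexed by the support, such that
  \begin{align}
    \label{Interval}
    \sum_{v\in\mathcal{C}_\alpha(a)}q(v)&=\alpha(a),
    &
    \sum_{v\in\mathcal{C}_\alpha(a)}
    \Big(\frac{q(v)}{\alpha(a)}\Big)^s&\le K.
  \end{align}
\end{proposition}
\begin{proof}
  We use the interval algorithm \cite{HanHoshi97}. Let $\eta$ be the
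  least positive transition probability of $P_Y$. Represent the paths
  from the fixed state by nested half-open subintervals of $[0,1)$
  whose lengths are their probabilities. Any $\abs{\mathbb{Y}}$
  consecutive steps include a~non-deterministic one, so they shrink an
  interval by the factor $1-\eta$ or more.

  Divide $[0,1)$ into half-open intervals $U_a$ of lengths
  $\alpha(a)$. Consider the paths whose interval lies in $U_a$ and
  which have no proper prefix with this property. Their intervals cover
  $U_a$ up to a~null set. If such a~path is non-empty then the interval
  of its parent contains an endpoint of $U_a$ and has length at most
  $\alpha(a)/\eta$. The intervals that contain a~given point shrink
  geometrically, and each has at most $\abs{\mathbb{Y}}$
  children. Hence the $s$-th powers of the probabilities of these paths
  add up to at most $C\alpha(a)^s$.

  Extend each such path in all possible ways to the first syllable
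  boundary, unless it already ends at one. This defines
  $\mathcal{C}_\alpha(a)$. The length $\ell$ of a~random extension has
  an exponential tail, uniformly in the path. So the $s$-th powers of
  the conditional probabilities of extensions add up to at most
  $\E\eta^{-(1-s)\ell}$, which is uniformly bounded for $s$ close to
  $1$. The same estimate applies to a~whole syllable.
\end{proof}

Next, we parse the source $P_X$ into words that are random enough to
supply the additional randomness exactly.
\begin{proposition}
  \label{theoRich}
  The source $P_X$ can be parsed in a~shift-invariant way into IID
  words $W_t=W_t'W_t''$ with independent parts $W_t'$ and $W_t''$ so
  that:
  \begin{enumerate}
  \item The length and the information of $W_t$ have exponential
    moments.
  \item For some $\epsilon>0$, with probability at least $1-Ce^{-cn}$,
    the block $X_{-n}^n$ determines $\lfloor\epsilon n\rfloor$ words on
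    each side of the origin, together with their positions.
  \item Every distribution $\mu$ with $\sum_v\mu(v)^s\le K$ is the
    distribution of some function of $W_t'$, and also of some function
    of $W_t''$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Choose two different source syllables $A'$ and $A''$ of small
  probability. Let $W'$ extend up to the first $A'$, and let $W''$
  extend from there up to the first $A''$. Words end exactly at those
  occurrences of $A''$ for which the previous syllable from
  $\{A',A''\}$ is $A'$. Thus a~boundary can be recognized from the two
  words before it. Claims (i) and (ii) follow by Proposition
  \ref{theoStopped} and the Chernoff bound.

  For (iii), let $\delta$ be the probability of $A'$ and let $\rho<1$
  be the largest probability of a~source syllable. All atoms of $W'$
  have mass at most $\delta$. Atoms with more than $m$ syllables have
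  masses below $\rho^m$ and total mass $(1-\delta)^m$. Hence the atoms
  lighter than $x$ have total mass at least $(1-\delta)x^\kappa$, where
  $\kappa=\log(1-\delta)/\log\rho$. For small $\delta$, this exceeds
  $Kx^{1-s}$ for all $x\le\delta$.

  Now take the atoms in the order of decreasing mass and put each into
  any bin where it fits, the bins having capacities $\mu(v)$. If an atom
  of mass $x$ fitted nowhere, the remaining capacity would be at most
  $\sum_v\min\{x,\mu(v)\}\le Kx^{1-s}$. This is impossible since the
  remaining capacity equals the mass of the remaining atoms. So all
  atoms are placed, and all bins are filled exactly. The same argument
  works for $W''$.
\end{proof}

Fix a~function $f$ such that the \emph{head} $H_t:=f(W'_t)$ has
distribution $q$. The sequence of heads is already a~perfect target
text, but it does not determine the words. The information that it
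misses at position $t$ is
\begin{align}
  \iota_t:=-\log P(W_t|H_t)\le-\log P(W_t).
\end{align}
Given all heads, the words remain independent.

\section{The code}
\label{secCode}

We will insert messages between the heads. A~message is launched by
a~special head, called a~comma, and describes the words of an earlier
stretch. To make it look like ordinary text, we choose it at random from
a~set $\mathcal{C}_\alpha(a)$, taking the randomness from the word under
the comma. That word is described later, by a~message of a~higher rank.

\subsection{Commas and blocks}

Choose pairwise different syllables $\com_k\in\mathbb{S}$ for $k\ge 1$,
called \emph{commas}, and $\hook_k\in\mathbb{S}$ for $k\ge 2$, called
\emph{hooks}, and one more syllable $\mathbf{o}$. Using the geometric
progression of probabilities, we can ensure that, up to bounded factors,
\begin{align}
  \label{Scales}
  n_k&:=\frac{1}{q(\com_k)}\asymp\exp(k^4),
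  &
  m_k&:=\frac{1}{q(\hook_k)}\asymp\exp(k^{7/2}).
\end{align}
We also put $b_k:=\lceil\exp(6k^3)\rceil$. The \emph{rank} of a~position
is $k$ if it carries $\com_k$, and $0$ if it carries no comma.
\begin{definition}[countdown]
  A~$k$-countdown in a~sequence of syllables is a~tuple of positions
  $t_k<\dots<t_1$ such that $t_j$ carries $\com_j$ and, strictly between
  $t_j$ and $t_{j-1}$, there are at least $b_j$ hooks $\hook_j$ and no
  commas of rank $\ge j-1$. Its last position $t_1$ is called
  a~$k$-stop.
\end{definition}
\begin{definition}[block]
  A~$k$-block is an interval $(u,u']$ between consecutive $k$-stops of
  the sequence of heads, together with its words.
\end{definition}
When we speak of the distribution of a~$k$-block, we mean the block
ending at $0$ given that $0$ is a~$k$-stop.
\begin{proposition}
  \label{theoBlocks}
  We have the following:
  \begin{enumerate}
  \item Consecutive $k$-blocks are IID. The number of commas $\com_k$ in
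    a~$k$-block is geometric with a~parameter $\sigma_k\ge c$.
  \item For $k\ge 2$, a~$k$-block consists of $(k-1)$-blocks up to the
    first one that contains a~$k$-countdown. A~$(k-1)$-block does so
    with a~probability $\pi_k\ge c\exp(-4k^3)$.
  \item For $j\le k$, the distribution of the last $j$-block of
    a~$k$-block has a~density at most $Cn_k$ with respect to the
    distribution of a~$j$-block.
  \item A~$(k-1)$-block that contains a~comma of rank $k$ also contains
    the next comma of rank $\ge k-1$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  A~$k$-countdown is determined by its first position, and all later
  positions that it spans have ranks below $k$. Hence different
  $k$-countdowns span disjoint intervals, and the $k$-blocks are IID.
  For the same reason, a~$(k-1)$-countdown that ends after a~comma of
  rank $k$ also begins after it. This gives (iv) and shows that
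  a~$k$-countdown lies in a~single $(k-1)$-block, which it ends.

  Let $\sigma_k$ be the probability that a~given $\com_k$ starts
  a~$k$-countdown. This is decided before the next $\com_k$, which gives
  the geometric distribution. Moreover, $\sigma_k$ is the product over
  $2\le j\le k$ of the positive probabilities of passing from $t_j$ to
  $t_{j-1}$. Their complements are at most
  $C(n_{j-1}/n_j+b_jm_j/n_{j-1})$, which is summable. So
  $\sigma_k\ge c$. Finally, $k$-stops have frequency $\sigma_k/n_k$, and
  the bounds in (ii) and (iii) follow by taking ratios of these
  frequencies.
\end{proof}

\subsection{Messages}

Fix an integer $B$, to be chosen in Proposition \ref{theoOverflow}.
A~position $t$ of rank $k\ge 2$ in the sequence of heads is called
a~\emph{node}.
\begin{definition}[scope and slots]
  Let $t$ be a~node of rank $k$. Let $u$ be the last $k$-stop before
  $t$, and let $u'\ge u$ be the last $(k-1)$-stop before $t$. The scope
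  of $t$ is the set of positions of rank $\le k$ in $(u,u']$. The slots
  of $t$ are the first $b_k$ hooks $\hook_k$ between $t$ and the next
  comma of rank $\ge k-1$, or all these hooks if there are fewer.
\end{definition}
Different nodes have disjoint sets of slots. The slots of a~node of rank
$k$ lie in its own $(k-1)$-block by Proposition \ref{theoBlocks}(iv).

We define the message $Z_t\in\mathbb{S}^*$ of node $t$ by induction on
its rank $k$ and, within a~$k$-block, from left to right. Let $a_t$ be
the tuple of words in the scope of $t$. Let $\alpha_t$ be the
conditional distribution of $a_t$ given
\begin{itemize}
\item the heads in $(u,t]$,
\item the messages of the nodes of rank $<k$ in $(u,u']$,
\item the messages of the nodes of rank $k$ in $(u,t)$.
\end{itemize}
The slots of all these nodes precede $t$. By (\ref{Interval}) and
Proposition \ref{theoRich}(iii), for each possible value of
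$(\alpha_t,a_t)$ we may fix a~function of $W''_t$ that takes each value
$v\in\mathcal{C}_{\alpha_t}(a_t)$ with probability
$q(v)/\alpha_t(a_t)$. Its value is the \emph{codeword} of $t$.

If $t$ has $r$ slots, then $Z_t$ consists of the first $Br$ syllables of
the codeword, or of the whole codeword if it has no more than that. In
the latter case, the message is called \emph{complete}, and together
with $\alpha_t$ it determines $a_t$. We split $Z_t$ into pieces of $B$
syllables, the last one possibly shorter, and insert the pieces directly
after the successive slots. The heads with all messages inserted form
the \emph{output} $(S_i)_{i\in\mathbb{Z}}$. Messages may contain commas
and hooks, but these have no function.

As in (\ref{Transport}), we give the output its stationary distribution,
keeping track of which syllables are heads.
\begin{proposition}
  \label{theoOutput}
  Let the $k$-output of a~$k$-block be its sequence of heads with only
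  the messages of ranks $\le k$ inserted. Then:
  \begin{enumerate}
  \item Reading a~$k$-output from left to right, we can tell heads from
    messages, compute $\alpha_t$ for the nodes of rank $\le k$, and
    recognize the end of the block.
  \item The output $(S_i)_{i\in\mathbb{Z}}$ is IID with distribution
    $q$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  When we reach a~node $t$, all data that define $\alpha_t$ have been
  read. Whether a~head is a~slot of $t$ depends on earlier heads. After
  a~slot, we read message syllables until there are $B$ of them or until
  the message belongs to the prefix-free set
  $\mathcal{C}_{\alpha_t}$. This proves (i).

  For (ii), condition on the heads of a~$k$-block and reveal its
  messages in the order of their definition. Consider a~node $t$, of
  rank $k$ without loss of generality. The word $W_t$ lies in no scope of
  a~lower rank and in no scope of an earlier node of rank $k$. So $W_t''$
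  is independent of $a_t$ and of everything revealed so far. The
  revealed messages that do not enter the definition of $\alpha_t$ are
  functions of words of rank $<k$ to the right of $u'$. The tuple $a_t$
  and the other revealed messages do not depend on these words. Hence
  $a_t$ has the conditional distribution $\alpha_t$, and the codeword
  equals $v\in\mathcal{C}_{\alpha_t}$ with the conditional probability
  $q(v)$. It is thus distributed as a~stopped IID sequence. In
  particular, each possible value $z$ of $Z_t$ has the conditional
  probability $q(z)$. Multiplying, we get
  \begin{align}
    \label{Product}
    P(\text{messages of rank}\le k\mid\text{heads})=\prod_t q(Z_t).
  \end{align}

  By (i) and (\ref{Product}), the possible $k$-outputs $v$ form
  a~prefix-free set and have probabilities $q(v)$. Therefore the
  concatenation of consecutive $k$-outputs, started at a~$k$-stop, is IID
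  with distribution $q$. The full output differs from it by at most
  $B\sum_{i>k}1/m_i$ insertions per head in the long run. Letting
  $k\to\infty$, we see that each string $v$ has frequency $q(v)$ in the
  full output, which proves (ii).
\end{proof}

\subsection{Overflows are rare}

The last node of rank $k$ in a~$k$-block starts the closing
countdown. So it has exactly $b_k$ slots, and its scope extends over all
$(k-1)$-blocks of the block but the last. We say that the block
\emph{overflows} if the message of this node is not complete.
\begin{proposition}
  \label{theoOverflow}
  If $B$ is large enough then, for every $k\ge 2$, a~$k$-block overflows
  with probability at most $2\exp(-e^{k^3})$.
\end{proposition}
\begin{proof}
  In this proof, the constants do not depend on $B$. For a~$k$-block
  $\Delta$, put
  \begin{align}
    I_k(\Delta):=\sum_{\substack{u\in\Delta\\ \text{rank}\le k}}\iota_u
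    +\sum_{\substack{\text{nodes }t\in\Delta\\ \text{rank}\le k}}\log q(Z_t).
  \end{align}
  By (\ref{Product}), this is the conditional information of the words
  of rank $\le k$ given the heads and the messages of rank $\le k$. In
  particular, $I_k\ge 0$.

  Put $J_1:=I_1$, and for $k\ge 2$ let $J_k(\Delta)$ be the sum of
  $\iota_u$ over the positions of rank $k$. For some $\delta_0>0$, we
  have $\E(e^{\delta_0\iota_u}|H_u=\com_k)\le Cn_k$. So by
  (\ref{Holder}) and Propositions \ref{theoStopped} and
  \ref{theoBlocks}(i), there is $\delta>0$ such that
  \begin{align}
    \label{Jbound}
    \Psi(\delta k^{-4}J_k)\le\log 2,\quad k\ge 1.
  \end{align}

  \emph{A~recursion.} Let $\Delta_1,\dots,\Delta_N$ be the
  $(k-1)$-blocks of $\Delta$. Put
  \begin{align}
    \Lambda_k&:=J_k(\Delta)+\sum_{i\le N}I_{k-1}(\Delta_i),
    &
    V_k&:=\max\{\Lambda_k-c_0Bb_k,0\},
  \end{align}
  where $c_0:=-\log\max_{v\in\mathbb{S}} q(v)>0$. If $\Delta$ overflows then its last
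  message of rank $k$ has $Bb_k$ syllables, so
  \begin{align}
    \label{Overflow}
    0\le I_k(\Delta)\le\Lambda_k-c_0Bb_k.
  \end{align}
  Otherwise, given the heads, the event that the messages of rank
  $\le k$ take their observed values is contained in the event that the
  messages of rank $<k$ and the words in the last scope do so. Hence
  $I_k(\Delta)$ is at most the conditional information given the latter
  event, which is at most $I_{k-1}(\Delta_N)+J_k(\Delta)$. In both cases,
  $I_k(\Delta)\le I_{k-1}(\Delta_N)+J_k(\Delta)+V_k(\Delta)$. Writing
  $\Delta^{(j)}$ for the last $j$-block of $\Delta$, we obtain
  \begin{align}
    \label{Recursion}
    I_k(\Delta)\le\sum_{j=1}^kJ_j(\Delta^{(j)})+\sum_{j=2}^kV_j(\Delta^{(j)}).
  \end{align}

  \emph{An induction.} Put $\lambda_k:=\lambda e^{-5k^3}$ and
  $\beta:=\lambda c_0B$. We will choose $\lambda\le 1$ small and then
  $\beta\ge 1$ large so that
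  \begin{align}
    \label{Induction}
    \E\exp(\lambda_k\Lambda_k)\le 2,\quad k\ge 2.
  \end{align}
  Since $\lambda_kc_0Bb_k\ge\beta e^{k^3}$, the claim then follows from
  (\ref{Overflow}) by the Markov inequality.

  Suppose that (\ref{Induction}) holds for all $2\le j<k$. Then
  $\E e^{\lambda_jV_j}\le 1+2\exp(-\beta e^{j^3})$. Let $\Delta$ be
  a~$(k-1)$-block. By (\ref{Jbound}) and Proposition
  \ref{theoBlocks}(iii), with $A_k:=Ck^4$, we have
  \begin{align}
    \Psi(\delta j^{-4}J_j(\Delta^{(j)}))&\le A_k,
    \\
    \Psi(\lambda_jV_j(\Delta^{(j)}))&\le\log(1+\exp(A_k-\beta e^{j^3})).
  \end{align}
  We apply (\ref{Holder}) to (\ref{Recursion}) with the weights
  $4\lambda_kj^4/\delta$ and $4\lambda_k/\lambda_j$, where $j<k$. For
  small $\lambda$, they add up to at most $1$ for every $k$. This yields
  $\Psi(4\lambda_kI_{k-1})\le 4e^{-5k^3}F_k$, where
  \begin{align}
    F_k:=\frac{\lambda k^5A_k}{\delta}
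    +\sum_{2\le j<k}e^{5j^3}\log(1+\exp(A_k-\beta e^{j^3})).
  \end{align}
  For $A\ge 1$ and $x>0$, we have $x^5\log(1+e^{A-x})\le CA^6$, as seen by
  considering $x\le 2A$ and $x>2A$. Hence $F_k\le Ck^{25}$, uniformly in
  $\lambda\le 1\le\beta$. Moreover, each $F_k$ tends to $0$ as
  $\lambda\to 0$ and $\beta\to\infty$. Since $\pi_k\ge ce^{-4k^3}$, we
  can fix $\lambda$ and $\beta$ in advance so that
  $4e^{-5k^3}F_k\le\pi_k/2$ and $2\lambda_k\le\delta k^{-4}$ for all
  $k\ge 2$. Now Proposition \ref{theoStopped} and (\ref{Jbound}) give
  \begin{align}
    \E\exp\Big(2\lambda_k\sum_{i\le N}I_{k-1}(\Delta_i)\Big)&\le\sqrt2,
    &
    \E\exp(2\lambda_kJ_k)&\le 2,
  \end{align}
  and (\ref{Induction}) follows by the Cauchy--Schwarz inequality.
\end{proof}

From now on, $B$ is fixed and constants may depend on it.

\section{Coding radius}
\label{secRadius}

\subsection{Certificates}

The decoder does not know which syllables are heads, but about some of
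them there is no doubt. A~position is called \emph{sure} if none of the
$B$ preceding syllables is a~hook. In the output, a~sure position
carries a~head. A~countdown is called sure if its commas and the
required numbers of its hooks are sure. Since the heads form
a~subsequence of the output, we obtain two rules:
\begin{itemize}
\item[(C1)] A~sure $k$-countdown in the output ends at a~$k$-stop of the
  heads.
\item[(C2)] A~hook $\hook_i$ in the output is not a~slot if some interval
  directly before it contains $b_i$ sure hooks $\hook_i$ and no comma
  $\com_i$.
\end{itemize}
Below, an interval is said to contain a~sure position only if it
contains the $B$ preceding positions as well.
\begin{proposition}
  \label{theoSure}
  There is a~constant $D\ge 2$ such that, for $L_k:=\lceil D^kn_k\rceil$,
  $G_i:=\lceil Db_im_i\rceil$, and an IID sequence with distribution
  $q$:
  \begin{enumerate}
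  \item An interval of length $G_i$ contains $b_i$ sure hooks $\hook_i$
    with probability at least $1-e^{-b_i}$.
  \item An interval of length $L_k$ contains a~sure $k$-countdown with
    probability at least $1-\exp(-2^k)$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Claim (i) is the Chernoff bound for the occurrences of
  $\mathbf{o}^B\hook_i$ in disjoint intervals of length $B+1$.

  For (ii), read from a~given position until the first comma of rank
  $\ge j$. Consider the event that this comma is $\com_j$, comes within
  $Cn_j$ steps, follows $\mathbf{o}^B$ directly, and is preceded by at
  least $b_{j+1}$ copies of $\mathbf{o}^B\hook_{j+1}$. For large $j$,
  with probability bounded below, the reading takes between $n_j$ and
  $2n_j$ steps and ends with $\mathbf{o}^B\com_j$. Given this, the number
  of copies dominates a~binomial variable with a~mean of order
  $n_j/m_{j+1}$, which is much larger than $b_{j+1}$. For the remaining
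  $j$, the event has a~positive probability if $C$ is large. Hence its
  probability is at least $c$ for all $j$.

  These events for $j=k,\dots,1$ in succession produce a~sure
  $k$-countdown within $Cn_k$ steps, with probability at least $c^k$.
  For large $D$, an interval of length $L_k$ allows for $(2/c)^k$
  independent attempts.
\end{proof}

Given a~large $n$, let $k$ be the largest integer with $2L_k\le n$, and
put $k_0:=\lceil k^{9/10}\rceil$. Then $k^4\sim\log n$, and by
(\ref{Scales}),
\begin{align}
  \label{Sizes}
  n_k&=n^{1-o(1)},
  &
  n_{k_0}&=n^{o(1)},
  &
  \max_{i\le k}G_i&\le L_{k_0}.
\end{align}
We call a~syllable \emph{heavy} if it is a~comma $\com_i$ with $i>k$ or
a~hook $\hook_i$ with $G_i>n/2$. The least $i$ with $G_i>n/2$ is of order
$(\log n)^{2/7}$, so it has $b_i=n^{o(1)}$ and $m_i\ge n^{1-o(1)}$.
Consequently,
\begin{align}
  \label{Heavy}
  q(\text{heavy syllables})\le n^{-1+o(1)}.
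\end{align}
Note also that $\exp(-2^{k_0})$ and $\exp(-b_{k_0})$ decrease faster
than any power of $n$.

\subsection{The encoder}

\begin{proposition}
  \label{theoEncoder}
  Except with probability $n^{-1+o(1)}$, the words $W_{-n}^0$ determine
  the string inserted after the head $H_0$.
\end{proposition}
\begin{proof}
  Nothing is inserted unless $H_0$ is a~hook $\hook_i$, which we may
  assume not to be heavy by (\ref{Heavy}). Except with probability
  $o(1/n)$, the heads in $[-n/2,0)$ include $b_i$ hooks $\hook_i$. This
  follows from Proposition \ref{theoSure}(i), directly if $i\ge k_0$, and
  by using $\sqrt n$ disjoint intervals otherwise. Then these heads tell
  whether $0$ is a~slot and, if so, locate its node $t\ge-n/2$. Position
  $0$ is a~slot of a~node of rank $>k$ with probability at most
  $\sum_{i>k}b_i/n_i\le n^{-1+o(1)}$. Finally, except with probability
  $\exp(-2^k)$, the heads in $[-n,-n/2)$ contain a~$k$-countdown. If $t$
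  has rank $\le k$ then its codeword is determined by the words between
  this countdown and $t$, inclusive of $W_t$.
\end{proof}

\subsection{The decoder}

Decoding on a~given scale can be blocked by a~message of a~higher
rank. The point of the next proof is that the probabilities of being
blocked on successive scales multiply.
\begin{proposition}
  \label{theoDecoder}
  Except with probability $n^{-1+o(1)}$, the output $S_{-n}^n$
  determines whether $S_0$ is a~head and, if so, the word under it.
\end{proposition}
\begin{proof}
  The output is IID by Proposition \ref{theoOutput}. Give height $j$ to
  the comma $\com_j$ for $j\le k$, height $k+1$ to the heavy syllables,
  and height $0$ to all others. Let $\rho_j$ be the probability of height
  $j$. Call a~level $j\in[k_0,k]$ \emph{clear} if all output syllables in
  $[-2L_j,2L_j]$ have heights at most $j$. Consider these conditions:
  \begin{itemize}
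  \item[(a)] For all $j\in[k_0,k]$, both $[-L_j,-1]$ and $[1,L_j]$
    contain a~sure $j$-countdown.
  \item[(b)] For all $i\ge k_0$ with $G_i\le n/2$, each subinterval of
    $[-n,n]$ of length $G_i$ contains $b_i$ sure hooks $\hook_i$.
  \item[(c)] For all $i>k$, there is no $\com_i$ in $[-2G_i,2G_i]$.
  \item[(d)] If $S_0$ is a~head then, for all $j\ge k_0$, its $j$-block
    does not overflow.
  \item[(e)] At least two levels are clear.
  \end{itemize}

  \emph{The conditions suffice.} Let $j<j'$ be clear. By (a) and (C1), we
  find $j'$-stops on both sides of $0$ within $[-L_{j'},L_{j'}]$.
  Consider a~hook $\hook_i$ with $i>j'$ between them. It is not heavy, so
  the $G_i$ positions before it lie in $[-n,n]$ and contain $b_i$ sure
  hooks $\hook_i$ by (b). They contain no $\com_i$. Indeed, if
  $G_i\le L_{j'}$, this holds because $j'$ is clear, and otherwise $i>k$
  by (\ref{Sizes}) and (c) applies. Hence (C2) certifies that no message
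  of rank $>j'$ has been inserted between the two stops.

  The output between the stops is therefore a~concatenation of
  $j'$-outputs, which we parse by Proposition \ref{theoOutput}(i). This
  tells whether $S_0$ is a~head. Suppose that it is. By (a), the heads of
  its $j$-block lie in $[-L_j,L_j]$, so they all have ranks $\le j$. Thus
  this block is not the last one in its $(j+1)$-block, and our word is in
  the scope of the last node of rank $j+1$. The message of this node is
  complete by (d), and we have parsed it since $j+1\le j'$. It determines
  the word.

  \emph{Conditions (a)--(d) are likely.} Conditions (a) and (b) fail
  with probability $o(1/n)$ by Proposition \ref{theoSure}. Condition (c)
  fails with probability at most $\sum_{i>k}5G_i/n_i\le n^{-1+o(1)}$. For
  (d), it suffices by (\ref{Transport}) to bound the probability that
  the $j$-block of $W_0$ overflows. This requires either that the heads
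  have no $j$-stop in $[0,L_j]$ or that one of these positions ends an
  overflowing $j$-block. Hence (d) fails with probability at most
  \begin{align}
    \sum_{j\ge k_0}\Big[\exp(-2^j)+2(L_j+1)\exp(-e^{j^3})\Big]=o(1/n).
  \end{align}

  \emph{Condition (e) is likely.} Suppose that it fails. Starting from
  $j_0:=k_0$, define a~chain $j_0<j_1<\dots<j_r=k+1$ as follows. If $j_l$
  is clear, put $j_{l+1}:=j_l+1$; this happens at most once. Otherwise,
  let $j_{l+1}>j_l$ be the height of some syllable in
  $[-2L_{j_l},2L_{j_l}]$. These syllables have different heights, so they
  occupy different positions.

  Fix the chain and its clear step, if any. By independence and the
  union bound over positions, each step that is not clear contributes
  a~factor $5L_{j_l}\rho_{j_{l+1}}$ to a~bound on the probability. For
  the clear step, this expression is at least
  $n_{j_l}/n_{j_l+1}\ge e^{-Ck^3}$. Since $\rho_j=1/n_j$ for
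  $k_0\le j\le k$, the probability is at most
  \begin{align}
    e^{Ck^3}\prod_{l<r}5L_{j_l}\rho_{j_{l+1}}
    =e^{Ck^3}n_{k_0}\rho_{k+1}\prod_{l<r}\frac{5L_{j_l}}{n_{j_l}}.
  \end{align}
  The last product is at most $e^{Ck^2}$, and there are at most
  $(k+1)2^k$ choices of the chain and its clear step. By (\ref{Sizes})
  and (\ref{Heavy}), the total is at most $n^{-1+o(1)}$.
\end{proof}

\subsection{Proof of Theorem \ref{theoUpper}}

Let $P_W$ be the distribution of $(W_t)_{t\in\mathbb{Z}}$. Let $g_X$
spell the words in the letters of $\mathbb{X}$. Let $g_Y$ spell the
output in the letters of $\mathbb{Y}$, the chunk of $W_t$ being the head
$H_t$ and the string inserted after it. Both kinds of chunks are
non-empty and have finite mean lengths. The normalized transport by
$g_X$ is $P_X$ by construction. The normalized transport by $g_Y$ is
$P_Y$ by Proposition \ref{theoOutput}(ii), since IID syllables spell the
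target chain.

The deductions made by the encoder and the decoder are valid for every
sequence of words whose heads have stops of all ranks infinitely often
in both directions. Let $\Omega_W$ consist of those such sequences for
which the decoder succeeds at every position of the output, using some
finite window. This set is shift-invariant and has full measure by
Proposition \ref{theoDecoder}. On it, either spelled text determines
both the words and the boundaries of chunks. Hence $g_X$ and $g_Y$ are
self-avoiding, and we have a~translation.

It remains to measure the radii in letters. By Proposition
\ref{theoRich}(ii), except with an exponentially small probability,
$X_{-n}^n$ tells whether $0$ is a~cut and determines
$\lfloor\epsilon n\rfloor$ words on each side. The function $s_X$ is
empty off the cuts, and given a~cut at $0$, the words have distribution
$P_W$. So Proposition \ref{theoEncoder} yields
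$P_X(R_X>n)\le n^{-1+o(1)}$. The same reasoning with target syllables in
place of words, and with Proposition \ref{theoDecoder}, yields
$P_Y(R_Y>n)\le n^{-1+o(1)}$. $\Box$

\section{Infinite mean}
\label{secMean}

The idea, due to Krieger \cite{Krieger83} for isomorphisms, is that
a~code with a~finite mean radius maps a~local edit to a~local edit, and
both edits must multiply probabilities by the same number.
\begin{proof*}{Theorem \ref{theoLower}}
  Let $u=u_1\ldots u_\ell$ be a~closed walk from a~state $v=u_\ell$ of
  the source, with probability $p(u)>0$. For $x_0=v$, put
  $\phi(x):=\ldots x_{-1}x_0;ux_1x_2\ldots$ By the Markov property,
  $P_X(\phi(A))=p(u)P_X(A)$ for $A\subset\{x_0=v\}$. In particular,
  $\phi(x)$ almost surely avoids any given null set.

  Since $\E R_X<\infty$, the Borel--Cantelli lemma gives
  $R_X(T^ix)<\abs{i}$ for all but finitely many $i$, almost surely. For
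  these $i$, the window of the encoder misses the insertion. So for
  almost every $x$ with $x_0=v$, there is $m\ge 1$ such that $-m$ is
  a~cut of $x$ and
  \begin{align}
    s_X(T^i\phi(x))&=s_X(T^ix),\quad i\le-m,
    \\
    s_X(T^{i+\ell}\phi(x))&=s_X(T^ix),\quad i\ge m.
  \end{align}
  Then $-m$ is a~cut of $\phi(x)$ too. Writing
  $\psi:=g_Y\circ g_X^{-1}$, we have
  \begin{align}
    \psi(T^{-m}x)&=\ldots y_{-1}y_0;zy^+,
    &
    \psi(T^{-m}\phi(x))&=\ldots y_{-1}y_0;z'y^+,
  \end{align}
  where $y^+$ is a~one-sided sequence and $z$, $z'$ are finite strings
  ending in the same letter. Choose a~set $A$ of positive measure on
  which $m$, $y_0$, $z$, and $z'$ are constant. By (\ref{Scaling}), the
  map $\psi$ multiplies measures by a~constant. Hence
  \begin{align}
    p(u)=\frac{P_Y(\psi(T^{-m}\phi(A)))}{P_Y(\psi(T^{-m}A))}
    =\frac{P_Y(z'|y_0)}{P_Y(z|y_0)},
  \end{align}
  where the second equality is the Markov property of $P_Y$. Appending
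  to $z$ and $z'$ the same path back to $y_0$, we see that this ratio
  belongs to $\Gamma(P_Y)$.
\end{proof*}

\begin{proof*}{Corollary \ref{theoCritical}}
  Claim (i) follows from Theorem \ref{theoUpper} and from Theorem
  \ref{theoLower} applied in both directions. In case (ii), we have
  $p(x)=2^{-\ell(x)}$, where the integers $\ell(x)$ have the greatest
  common divisor $1$. Sch\"utzenberger \cite{Schutzenberger67} proved
  that there is then a~complete binary prefix code with lengths
  $\ell(x)$ that has a~synchronizing word, that is, a~string every
  occurrence of which ends at a~boundary of codewords. Let $g_X$ be the
  identity and let $g_Y$ be the extension of this code. The output is
  fair coin tossing, $R_X\le 1$, and $R_Y$ is at most a~constant plus the
  distance to the previous synchronizing word.
\end{proof*}

\section{Open problems}
\label{secProblems}

Our code is a~proof of existence, with very large constants, and we do
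not know whether the factor $n^{o(1)}$ in (\ref{Main}) can be
dropped. Nor have we characterized the pairs of chains that admit
a~translation with finite mean radii. Equality of the groups is
necessary, and it suffices in the case of Corollary
\ref{theoCritical}(ii), but we expect further invariants in general, by
analogy with \cite{Schmidt84}.

Two restrictions of Theorem \ref{theoUpper} also deserve attention.
Finiteness of the target alphabet is used in Proposition
\ref{theoInterval}, so translation between two Zipfian vocabularies is
not covered. Furthermore, our code pairs chunks of source symbols with
chunks of target symbols. It would be interesting to know when a~single
self-avoiding code, which gives every source symbol its own non-empty
chunk, can attain the same exponent.

\end{document}
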